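\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\X}{{\cal X}}
\newcommand{\C}{{\cal C}}
\newcommand{\F}{{\cal F}}
\newcommand{\Pa}{{\cal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HC}{{\sc Halfspace-Clustering}}
\newcommand{\TC}{{\sc Tree-Clustering}}

\begin{document}

\title{The hardness of recovering two linearly separable clusters from $m^{1-\epsilon}$ split and merge requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the interactive clustering model of [Balcan and Blum, ALT 2008], in which a teacher asks for clusters to be split or merged. Any partition of $m$ points can be recovered with fewer than $m$ requests. We show that it is hard to do substantially better, even for two clusters separated by a halfspace with $\pm1$ weights. A polynomial time algorithm that uses $poly(d)\,m^{1-\epsilon}$ requests in dimension $d$ would learn constant-depth circuits in quasi-polynomial time under every distribution, and would solve $\nu$-dimensional Learning With Errors in time $2^{\tilde O(\sqrt{\nu})}$. We also place the recovery of clusters defined by decision trees between PAC learning and online learning of such trees.
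\end{abstract}

\section{Introduction}

A dataset can usually be clustered in several reasonable ways, and the right one depends on who is going to use it. Users are rarely able to write down an objective function that captures what they want, but they can often point to a defect in a clustering that is shown to them.

Balcan and Blum \cite{BB08} proposed a model for this kind of interaction. An algorithm presents a clustering and a teacher replies that some group should be split or that two groups should be merged. For example, a teacher who wants news articles grouped by subject may ask to split a group that mixes sports and politics, without saying which article is which. The algorithm only knows that the desired groups belong to some class of sets, and it should find them after few requests.

The papers \cite{BB08,AZ10,LR15} give efficient algorithms for intervals, disjunctions, parities and boxes in fixed dimension, as well as generic algorithms that need few requests but are not computationally efficient. Hardness was proved for Boolean formulas, threshold circuits and automata \cite{LR15}, which are already hard to learn from labeled examples. As far as we know, the existence of efficient algorithms for halfspaces and for boxes in high dimension has been open since the model was introduced. We give conditional negative answers for both classes.

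\subsection{Problem definition}

Let $\X$ be a set of $m$ points in $\mathbb{R}^d$ and let $\C$ be an unknown partition of $\X$, the \emph{target}, with at most $k$ groups. A non-empty subset of $\X$ is \emph{pure} if it is contained in a group of $\C$.

An algorithm receives $\X$ and $k$ and works in rounds. In each round it proposes a partition $\Pa$ of $\X$, with no restriction on the number or the shape of its groups. If $\Pa=\C$ the interaction ends. Otherwise, the teacher returns one \emph{valid request} of its choice. The valid requests are
\begin{itemize}
\item $split(A)$, for $A\in\Pa$ that is not pure, and
\item $merge(A,B)$, for distinct $A,B\in\Pa$ such that $A\cup B$ is pure.
\end{itemize}
A valid request exists if and only if $\Pa\ne\C$.

In \HC{} we have $k=2$ and $\X\subseteq\{-1,1\}^d$. There is a vector $u\in\{-1,1\}^d$, orthogonal to no point of $\X$, such that the target consists of the two non-empty groups
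$$\{x\in\X:\ip{u}{x}>0\}\quad\mbox{and}\quad\{x\in\X:\ip{u}{x}<0\}.$$
After normalizing $u$ and the points, these groups are separated with margin at least $1/d$.

In \TC{} we have $\X\subseteq\{0,1\}^d$, and the groups of the target are the non-empty leaves of a decision tree that has at most $k$ leaves and tests one coordinate per node. These are the explainable clusterings of \cite{DFMR20}. Each group is defined by a conjunction and, thus, by an axis-aligned box.

An algorithm is \emph{efficient} if it uses $poly(k,d,\log m)$ rounds and $poly(k,d,m)$ time. The trivial algorithm, which starts from singletons and obeys the merge requests, uses at most $m$ rounds. Our hardness results apply to any polynomial improvement on it. We say that a randomized algorithm is \emph{nontrivial} if there are constants $c\ge1$ and $0<\epsilon<1$ such that, for every instance and every teacher, with probability at least $2/3$ it proposes the target within
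$$(kd)^c\,m^{1-\epsilon}\mbox{ rounds}\quad\mbox{and}\quad (kdm)^c\mbox{ steps}.$$
Every efficient algorithm is nontrivial. Throughout, $\log$ denotes the logarithm in base 2.

\subsection{Our contributions}

In Section \ref{sec:hard} we prove our main result. A nontrivial algorithm for \HC{} would have both of the following consequences.
\begin{enumerate}
\item Circuits of constant depth and polynomial size would be PAC learnable in quasi-polynomial time under every distribution (Theorem \ref{thm:ac0}). Even for DNF formulas on $n$ variables, the best running time that we know of is $2^{\tilde O(n^{1/3})}$ \cite{KS04}.
\item Learning With Errors (LWE) in dimension $\nu$, with polynomial modulus, would be solvable in time $2^{\tilde O(\sqrt\nu)}$ (Theorem \ref{thm:lwe}).
\end{enumerate}
Thus, if either consequence is false, the exponent of $m$ in the trivial algorithm is optimal among polynomial time algorithms. In contrast, $O(d)$ requests suffice when time is unbounded \cite{BB08}, and the Perceptron learns the same halfspaces with at most $d^2$ mistakes. In the same section we show that a nontrivial algorithm for \TC{}, and hence one for conjunctions or boxes, would PAC learn decision trees in polynomial time (Theorem \ref{thm:tree}).

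In Section \ref{sec:alg} we give two algorithms that delimit these results. The first turns an online learner for decision trees into an algorithm for \TC{}. The second solves \HC{} efficiently if the teacher returns two requests per round instead of one.

\subsection{Related work}

For a finite class ${\cal H}$, Balcan and Blum \cite{BB08} showed that $O(k^3\log|{\cal H}|)$ requests suffice. Awasthi and Zadeh \cite{AZ10} improved this bound to $O(k\log|{\cal H}|)$ and gave an algorithm for boxes that uses $O((kd\log m)^d)$ requests. The work closest to ours is that of Lelkes and Reyzin \cite{LR15}. Besides the cryptographic lower bounds mentioned above, it has algorithms for groups that are level sets of a linear functional or that lie on hyperplanes, as opposed to being separated by them. A variant of the model in which only local changes are allowed is studied in \cite{ABV17}. Exact recovery of clusters with a margin from queries that reveal labels is studied in \cite{BCLPT22}.

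We use the connection between learning and distinguishing true labels from random ones, developed in \cite{DLS14,Vad17,KL18}. The polynomials that we use for circuits are due to Tarui \cite{Tar93}. Klivans and Sherstov \cite{KS09} obtained hardness of learning from the decryption function of lattice-based cryptosystems. Representing a periodic function by a polynomial only on its central periods is an idea from the hardness proofs for learning halfspaces with noise \cite{Dan16,DKMR22,Tie23}.

Those proofs rely on corrupted labels, whereas our teacher is never wrong. The new ingredients here are a teacher that answers correctly although its labels have one-sided errors, and a random halfspace whose errors are unlikely to cover any prescribed small set of points (Lemma \ref{lem:halfspace}).

Finally, Lemma \ref{lem:pure} examines the last node of a decision tree that keeps a set of points together. Laber \cite{Lab22} used this argument to show that a greedy algorithm finds an explainable clustering of maximum spacing.

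\section{Hardness of clustering with halfspaces and decision trees}
\label{sec:hard}

\subsection{Background}

We often use Hoeffding's inequality in the following form: if $g$ is a vector of independent uniform signs, then $\Pr[\ip{a}{g}\ge\tau]\le\exp(-\tau^2/(2\|a\|_2^2))$ for $\tau>0$.

Let $\F$ be a class of Boolean functions on a domain $Z\subseteq\{0,1\}^n$. By PAC learning we always mean learning under an arbitrary distribution, with any efficiently evaluable hypothesis. We omit from running times the polynomial dependence on the accuracy and confidence parameters.

\begin{definition}
A \emph{refuter} for $\F$ with sample size $M$ is a randomized algorithm that receives $z_1,\ldots,z_M\in Z$ and $y\in\{0,1\}^M$ and satisfies, for every choice of $z_1,\ldots,z_M$:
\begin{enumerate}
\item if some $f\in\F$ has $f(z_i)=y_i$ for all $i$, it accepts with probability at least $3/5$;
\item if $y$ is uniformly random, it accepts with probability at most $1/10$.
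\end{enumerate}
\end{definition}

The next fact is due to Vadhan \cite{Vad17}. We include the argument because we need it for superpolynomial running times.

\begin{fact}\label{fact:pac}
If $\F$ has a refuter with sample size $M$ and running time $\tau$, then $\F$ is PAC learnable in time $poly(n,M,\tau)$.
\end{fact}
\begin{proof}
Let $p_j$ be the acceptance probability on $M$ random examples when the first $j$ labels are correct and the others are uniform. Then $p_M-p_0\ge1/2$. To predict the label of a point $z$, choose $j\in[M]$ uniformly and put $z$ at position $j$ with a uniform label $b$. Fill the earlier positions with correctly labeled examples and the later ones with randomly labeled examples. Predict $b$ if the refuter accepts and $1-b$ otherwise.

Given $j$, the prediction is correct with probability $1/2+p_j-p_{j-1}$, so its average advantage is at least $1/(2M)$. Fixing everything but $z$ gives a hypothesis that has advantage at least $1/(4M)$ with probability at least $1/(2M)$. Repetition and validation give a weak learner, and boosting \cite{Sch90} turns it into a PAC learner with an overhead polynomial in $M$.
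\end{proof}

Both of our reductions build a refuter by letting a clustering algorithm interact with a teacher that does not know the target. A \emph{mock teacher} for $\X$ is a function $T$ that maps each partition of $\X$ either to a request about its groups, not necessarily valid, or to the symbol $\bot$.

Fix a nontrivial algorithm $\mathbb{A}$ with constants $c$ and $\epsilon$, and let $R=\lfloor (kd)^cm^{1-\epsilon}\rfloor$. The \emph{simulation} of $\mathbb{A}$ with $T$ first presents the partition $\{\X\}$ to $T$. Next, it runs $\mathbb{A}$ on $(\X,k)$ for at most $R$ rounds and $(kdm)^c$ steps, and answers each proposal $\Pa$ with $T(\Pa)$. It \emph{accepts} as soon as $T$ returns $\bot$, and it \emph{rejects} if the run ends in any other way. We count $T(\{\X\})$ among the requests issued in the simulation.

\begin{prop}\label{prop:sim}
Let $m\ge2$.
\begin{itemize}
\item[(i)] Let $T$ be a random mock teacher, independent of the coins of $\mathbb{A}$, with $\Pr[T(\Pa)=\bot]\le p$ for every $\Pa$. Then the simulation accepts with probability at most $m^{2R}p$.
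\item[(ii)] Let $T$ be a fixed mock teacher and let $(\X,\C)$ be an instance of the problem solved by $\mathbb{A}$. Then the probability that the simulation rejects and all its requests are valid for $\C$ is at most $1/3$.
\end{itemize}
\end{prop}
\begin{proof}
For (i), fix the coins of $\mathbb{A}$. There are at most $m^2$ requests about a given partition. Thus, all the partitions presented to $T$ belong to a family that does not depend on $T$ and has size at most $1+\sum_{j=0}^{R-1}m^{2j}\le m^{2R}$. The claim follows from the union bound.

For (ii), consider the true teacher that answers $T(\Pa)$ when this is a valid request and otherwise answers with the first valid request in some fixed order. In the event under consideration, the simulated run coincides with the run of $\mathbb{A}$ against this teacher. None of its proposals is $\C$, because no request is valid for $\C$. Hence $\mathbb{A}$ fails to meet its guarantee, which has probability at most $1/3$.
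\end{proof}

\subsection{Hardness of clustering with halfspaces}

Our reduction cannot know the target labels of the points, since linear programming would then find the halfspace. It will know a superset of the positive group instead. The functions that describe such supersets are the following. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients; it is subadditive and submultiplicative.

\begin{definition}\label{def:poly}
A class $\F$ on $Z\subseteq\{0,1\}^n$ has \emph{one-sided polynomials of order $\lambda$} if, for each $f\in\F$, there is a random polynomial $P$ with integer coefficients, degree at most $\lambda$ and weight at most $2^\lambda$ such that, for every $z\in Z$:
\begin{enumerate}
\item if $f(z)=0$ then $P(z)\le0$ always;
\item if $f(z)=1$ then $\Pr[P(z)\le0]\le n^{-400}$.
\end{enumerate}
\end{definition}

In this subsection $n$ is sufficiently large and $\lambda$ is an integer, computable from $n$ in $poly(n)$ time, with $\log n<\lambda\le n^{0.9}$.

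We first describe the mock teacher. Let $\X=\{x_1,\ldots,x_m\}$, let $t\ge3$ be an integer and give to $x_i$ a label $y_i\in\{0,1\}$. On a partition $\Pa$, the mock teacher $T_y$ applies the first rule that fits, breaking ties in a fixed way:
\begin{enumerate}
\item if two groups $A,B$ have only points of label 0, return $merge(A,B)$;
\item if a group $A$ has a point of label 0 and at least $t$ points of label 1, return $split(A)$;
\item return $\bot$.
\end{enumerate}

\begin{lemma}\label{lem:stuck}
If $y$ is uniformly random then, for every partition $\Pa$,
$$\Pr[T_y(\Pa)=\bot]\le 2\exp\left(-\frac{m}{16\,t\,16^t}\right).$$
\end{lemma}
\begin{proof}
Call a group small if it has fewer than $4t$ points and large otherwise. Labels in distinct groups are independent.

\medskip
Case 1) The small groups cover at least $m/2$ points. Then there are at least $m/(8t)$ of them, and each has only points of label 0 with probability at least $16^{-t}$. Let $Y$ be the number of small groups for which this happens. The first rule applies unless $Y\le1$, and
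$$\Pr[Y\le1]\le2\,\mathbb{E}[2^{-Y}]\le2\left(1-\frac{16^{-t}}{2}\right)^{m/(8t)}\le2\exp\left(-\frac{m}{16\,t\,16^t}\right).$$

\medskip
Case 2) The large groups cover at least $m/2$ points. If the second rule does not fit a large group $A$, then $A$ has no point of label 0 or fewer than $|A|/4$ points of label 1. Since $|A|\ge12$, this has probability at most $2^{-|A|}+e^{-|A|/8}\le e^{-|A|/16}$. It happens for all the large groups with probability at most $e^{-m/32}$, which is below the claimed bound.
\end{proof}

The requests of $T_y$ are valid if all points of label 0 are negative and each group that it splits has a positive point. A single polynomial from Definition \ref{def:poly} does not guarantee the second property. It may fail on a whole group with probability $n^{-400}$, and there will be far more than $n^{400}$ requests.

To make the failures nearly independent, we attach a tag $v_i$ to each $z_i$ and combine many polynomials with nonnegative multipliers that depend on the tag. We say that $v_1,\ldots,v_m\in\{-1,1\}^N$ are \emph{incoherent} if $|\ip{v_i}{v_{i'}}|\le N/n$ for all $i\ne i'$.

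\begin{lemma}\label{lem:halfspace}
Let $\F$ have one-sided polynomials of order $\lambda$. There are integers $N$ and $d$, with $n^4\le N\le n^5$ and $n^2\le d\le2^{O(\lambda\log n)}$, and an injective map
$$\Phi:\{0,1\}^n\times\{-1,1\}^N\to\{-1,1\}^d,$$
computable in $poly(d)$ time, with the following property.

Let $f\in\F$, let $m\le2^n$ and let $x_i=\Phi(z_i,v_i)$, where $z_1,\ldots,z_m\in Z$ and $v_1,\ldots,v_m$ are incoherent. Then there are a random vector $u\in\{-1,1\}^d$ and an event $G$ of probability $1-o(1)$ such that:
\begin{itemize}
\item[(a)] $\ip{u}{x_i}\ne0$ for all $i$, and $\ip{u}{x_i}<0$ whenever $f(z_i)=0$;
\item[(b)] for every set $I\subseteq\{i:f(z_i)=1\}$ of size $t\le n$,
$$\Pr[\,G\mbox{ holds and }\ip{u}{x_i}<0\mbox{ for all }i\in I\,]\le n^{-t}.$$
\end{itemize}
\end{lemma}
\begin{proof}
Set
$$r=\lceil128\ln(2n)\rceil,\qquad N=rn^4,\qquad S=n\,16^r,\qquad\theta=rn^2/2.$$
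Then $\theta^2=rN/4$. Since $128\ln16<355$, we also have $S\le n^{400}$.

Draw, all independently, $S$ copies $P_1,\ldots,P_S$ of the random polynomial for $f$ and $S$ uniform vectors $g_1,\ldots,g_S\in\{-1,1\}^N$. Define
$$H(z,v)=\sum_{j=1}^S\ip{g_j}{v}^{2\lambda}P_j(z).$$
The polynomial $2H-1$ has integer coefficients, degree at most $3\lambda$ and weight at most $W:=2SN^{2\lambda}2^\lambda+1$.

\medskip
\emph{The map $\Phi$ and the vector $u$.} Let $\mu$ range over the monomials of degree at most $3\lambda$ in $(z,v)$. There are at most $(n+N+1)^{3\lambda}$ of them. Since $\mu(z,v)\in\{-1,0,1\}$, a fixed rule writes $2\mu(z,v)$ as a sum of two signs $\alpha_\mu+\alpha'_\mu$. For each $\mu$, the vector $\Phi(z,v)$ has $2W$ coordinates equal to $\alpha_\mu$ and $2W$ coordinates equal to $\alpha'_\mu$. Its dimension $d$ satisfies the stated bounds. The map does not depend on $f$, and it is injective because the monomials of degree 1 are included.

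Let $c_\mu$ be the coefficient of $\mu$ in $2H-1$. Since $|c_\mu|\le W$, we can write $2c_\mu$ as a sum of $2W$ signs. We use these signs as the entries of $u$ in each of the two blocks of coordinates of $\mu$. Then
$$\ip{u}{\Phi(z,v)}=\sum_\mu2c_\mu(\alpha_\mu+\alpha'_\mu)=4\,(2H(z,v)-1).$$
Since $H(z,v)$ is an integer, this number is never zero, and it is positive exactly when $H(z,v)>0$. If $f(z_i)=0$ then no term of $H(z_i,v_i)$ is positive. This proves (a).

\medskip
\emph{The event $G$.} For $i$ with $f(z_i)=1$, let $B_i=\{j:P_j(z_i)\le0\}$. Let $G_1$ be the event that all these sets have fewer than $n$ elements. Each $j$ belongs to $B_i$ independently with probability at most $1/S$. Thus, $G_1$ fails with probability at most $m\binom{S}{n}S^{-n}\le2^n/n!$.

Let $G_2$ be the event that for every $i$ there is a $j$ with $\ip{g_j}{v_i}\ge\theta$. The number $\ip{g_j}{v_i}$ is a sum of $r$ independent blocks, each of them a sum $Y$ of $n^4$ uniform signs. We have $\mathbb{E}[Y^2]=n^4$ and $\mathbb{E}[Y^4]\le3n^8$, so the Paley--Zygmund inequality gives $\Pr[Y^2\ge n^4/4]\ge3/16$. By symmetry, $\Pr[Y\ge n^2/2]\ge1/16$. Hence $\Pr[\ip{g_j}{v_i}\ge\theta]\ge16^{-r}$, and $G_2$ fails with probability at most $m(1-16^{-r})^S\le(2/e)^n$. We take $G=G_1\cap G_2$.

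\medskip
\emph{Proof of (b).} Say that an index $i$ with $f(z_i)=1$ is \emph{spoiled} if $|\ip{g_j}{v_i}|>\theta/2$ for some $j\in B_i$. Assume that $G$ holds and that $i$ is not spoiled. The index $j$ provided by $G_2$ lies outside $B_i$, so $P_j(z_i)\ge1$. Only the terms indexed by $B_i$ can be negative, and all the values $P_1(z_i),\ldots,P_S(z_i)$ are at least $-2^\lambda$. Therefore,
$$H(z_i,v_i)\ge\theta^{2\lambda}-n\,2^\lambda(\theta/2)^{2\lambda}=\theta^{2\lambda}(1-n2^{-\lambda})>0.$$
It is thus enough to fix $P_1,\ldots,P_S$ satisfying $G_1$ and to bound the probability, over $g_1,\ldots,g_S$, that every $i\in I$ is spoiled.

If this happens, there are indexes $j_i\in B_i$ and signs $\sigma_i$, for $i\in I$, such that
\begin{equation}\label{eq:sum}
\sum_{i\in I}\sigma_i\ip{g_{j_i}}{v_i}>\frac{t\theta}{2}.
\end{equation}
There are at most $(2n)^t$ choices for these indexes and signs. For a fixed choice, the left side of (\ref{eq:sum}) is a linear form in the independent entries of $g_1,\ldots,g_S$. By incoherence, the squared norm of its coefficient vector is
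$$\sum_{j=1}^S\Big\|\sum_{i\in I:\,j_i=j}\sigma_iv_i\Big\|_2^2\le\sum_{i,i'\in I}|\ip{v_i}{v_{i'}}|\le tN+t^2\frac Nn\le2tN.$$
By Hoeffding's inequality, (\ref{eq:sum}) has probability at most
$$\exp\left(-\frac{(t\theta/2)^2}{4tN}\right)=e^{-tr/64}\le(2n)^{-2t}.$$
The union bound gives $(2n)^{-t}\le n^{-t}$.
\end{proof}

\begin{thm}\label{thm:main}
Assume that \HC{} has a nontrivial algorithm. Then every class $\F$ with one-sided polynomials of order $\lambda$, where $\log n<\lambda\le n^{0.9}$, has a refuter with sample size and running time $2^{O(\lambda\log n)}$.
\end{thm}
\begin{proof}
Let $\mathbb{A}$ be the algorithm, with constants $c$ and $\epsilon$. Take $N$, $d$ and $\Phi$ from Lemma \ref{lem:halfspace} and set
$$m=\lceil(2d)^{2c/\epsilon}\rceil,\qquad t=\left\lceil\frac{2\log m}{\log n}\right\rceil.$$
Then $n^2\le m\le2^{O(\lambda\log n)}\le2^n$ and $R\le m^{1-\epsilon/2}$. Moreover, $3\le t\le n$, $t=o(\log m)$ and $n^{-t}\le m^{-2}$.

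The refuter receives $z_1,\ldots,z_m$ and $y$. It draws independent uniform tags $v_1,\ldots,v_m\in\{-1,1\}^N$ and rejects if they are not incoherent. This has probability at most $m^2e^{-N/(2n^2)}\le4^ne^{-n^2/2}=o(1)$. Otherwise, the points $x_i=\Phi(z_i,v_i)$ are distinct. The refuter runs the simulation of $\mathbb{A}$ with $T_y$ on $\X=\{x_1,\ldots,x_m\}$ and returns its outcome. This takes $poly(m)$ time. In the rest of the proof we fix incoherent tags.

First, let $y$ be uniformly random. The set $\X$ does not depend on $y$, and $16\,t\,16^t=m^{o(1)}$. By Lemma \ref{lem:stuck} and Proposition \ref{prop:sim}(i), the refuter accepts with probability at most
$$2\exp\left(2m^{1-\epsilon/2}\ln m-m^{1-o(1)}\right)=o(1).$$

Now, let $y_i=f(z_i)$ for all $i$, with $f\in\F$. For the analysis only, draw $u$ as in Lemma \ref{lem:halfspace}, independently of the coins of $\mathbb{A}$. Let $\C_u$ be the partition of $\X$ according to the sign of $\ip{u}{x}$. The simulation never uses $u$, so its requests are determined once we fix the coins of $\mathbb{A}$.

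By item (a) of the lemma, every merge request is valid for $\C_u$. A group named in a split request has a point of label 0, which is negative. Thus, the request is invalid only if the first $t$ points of label 1 in the group are all negative. There are at most $R+1$ requests. By item (b), the probability that one of them is invalid is at most
$$\Pr[G\mbox{ fails}]+(R+1)\,n^{-t}=o(1).$$

Finally, suppose that the simulation rejects and all its requests are valid. Its first request is then $split(\X)$, so $\C_u$ has two non-empty groups and $(\X,\C_u)$ is an instance of \HC{}. By Proposition \ref{prop:sim}(ii), applied to each such $u$, this event has probability at most $1/3$. Hence, the refuter accepts with probability at least $2/3-o(1)\ge3/5$.
\end{proof}

\subsection{Consequences for constant-depth circuits and LWE}

We apply Theorem \ref{thm:main} to two classes. For the first one we reproduce the construction of \cite{Tar93}, in order to check the weight of its polynomials.

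\begin{thm}\label{thm:ac0}
If \HC{} has a nontrivial algorithm then, for every constant $h$, polynomial-size circuits of depth $h$ on $n$ variables, with AND, OR and NOT gates of unbounded fan-in, are PAC learnable in time $2^{O(\log^{2h+2}n)}$.
\end{thm}
\begin{proof}
Rewrite the circuit $f$ with $h$ layers of OR gates and with negations on the wires. We associate an integer polynomial with each gate and wire. An input wire gets its variable, and a negation maps a polynomial $Q$ to $1-Q$.

Consider a gate $\gamma$ whose $p$ inputs have polynomials $Q_1,\ldots,Q_p$. For each $j=0,\ldots,\lceil\log p\rceil$ draw $K$ independent subsets of $[p]$, including each element independently with probability $2^{-j}$. With $J$ ranging over all these subsets, let
$$Q_\gamma=1-\prod_J\Big(1-\sum_{i\in J}Q_i\Big),\qquad D_\gamma=(1-Q_\gamma)\sum_{i=1}^pQ_i.$$
Fix $z$ and assume that $Q_1(z),\ldots,Q_p(z)$ are the true input values of $\gamma$. If they are all 0 then $Q_\gamma(z)=0$. If $w\ge1$ of them are 1, take $j=\lceil\log w\rceil$. A subset drawn for this $j$ contains exactly one of them with probability $w2^{-j}(1-2^{-j})^{w-1}\ge1/(2e)>1/6$, and in this case $Q_\gamma(z)=1$. Thus, for a suitable $K=O(\log n)$, all gates are computed correctly on $z$ with probability at least $1-n^{-400}$.

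Let $Q$ be the polynomial of the output and let
$$P=Q^2\Big(1-\sum_\gamma D_\gamma^2\Big).$$
If all gates are correct on $z$, then every $D_\gamma(z)$ is 0 and $P(z)=f(z)$. Otherwise, take an incorrect gate $\gamma$ whose inputs are all correct. These inputs are not all 0 and $Q_\gamma(z)\ne1$. Hence, $D_\gamma(z)$ is a non-zero integer and $P(z)\le0$. So $P$ satisfies both conditions of Definition \ref{def:poly}.

Each product has $O(\log^2n)$ factors. Therefore, a layer multiplies the degree by $O(\log^2n)$ and turns a bound $2^b$ on the weight into $2^{O((b+\log n)\log^2n)}$. The order is then $\lambda=O(\log^{2h+1}n)$, and the result follows from Theorem \ref{thm:main} and Fact \ref{fact:pac}.
\end{proof}

In the decision version of LWE \cite{Reg09} we have access to independent pairs $(a,b)\in\mathbb{Z}_q^\nu\times\mathbb{Z}_q$, where $a$ is uniform. We must decide whether $b$ is uniform and independent of $a$, or $b=\ip{a}{s}+e\bmod q$ for a fixed secret $s\in\mathbb{Z}_q^\nu$ and a random integer noise $e$. We assume that
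$$8\le q\le poly(\nu)\quad\mbox{and}\quad\Pr[\,|e|>q/8\,]\le2^{-\nu}.$$
This covers, for instance, $q\approx\nu^2$ with Gaussian noise of standard deviation $\nu$. For such parameters the problem is believed to be hard for time $2^{\nu^\beta}$, for every $\beta<1$ (see, e.g., \cite{GVV22}). Hardness for a single $\beta>1/2$ is enough to contradict the conclusion of the next theorem.

\begin{thm}\label{thm:lwe}
If \HC{} has a nontrivial algorithm, then LWE with the above parameters can be decided with constant advantage in time $2^{O(\sqrt\nu\log^{5/2}\nu)}$.
\end{thm}
\begin{proof}
Let $n=(\nu+1)q$. We encode a pair $(a,b)$ as the vector $z\in\{0,1\}^n$ in which $z_{j,\alpha}=1$ if and only if the $j$-th entry of $(a,b)$ equals $\alpha$. Let $Z$ be the set of these encodings. For a secret $s$, let $f_s(z)=1$ if and only if $(b-\ip{a}{s})\bmod q$ lies in the open interval $(q/4,3q/4)$. We build one-sided polynomials for the class of all $f_s$.

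Let $\rho_{j,\alpha}\in\{0,\ldots,q-1\}$ be the residue of $-\alpha s_j$ if $j\le\nu$, and that of $\alpha$ if $j=\nu+1$. Independently for each $(j,\alpha)$, let $\xi_{j,\alpha}$ be $\rho_{j,\alpha}-q$ with probability $\rho_{j,\alpha}/q$ and $\rho_{j,\alpha}$ otherwise. For $z\in Z$, the linear form
$$\Lambda(z)=\sum_{j,\alpha}\xi_{j,\alpha}z_{j,\alpha}$$
is always congruent to $b-\ip{a}{s}$ modulo $q$. It is also a sum of $\nu+1$ independent variables of mean zero, each confined to an interval of length $q$. By Hoeffding's inequality for bounded variables,
$$\Pr[\,|\Lambda(z)|\ge\Delta q\,]\le2e^{-2\Delta^2/(\nu+1)}\le n^{-400}$$
for a suitable integer $\Delta=O(\sqrt{\nu\log\nu})$. Define
$$P=-\prod_{j=-\Delta}^{\Delta-1}\big(4\Lambda-(4j+1)q\big)\big(4\Lambda-(4j+3)q\big).$$
We have $P(z)>0$ if and only if $\Lambda(z)\in(jq+q/4,\,jq+3q/4)$ for some $-\Delta\le j<\Delta$, that is, if and only if $f_s(z)=1$ and $|\Lambda(z)|<\Delta q$. The degree of $P$ is at most $4\Delta$ and its weight is at most $(4nq+4\Delta q)^{4\Delta}$. Thus, the class has one-sided polynomials of order $O(\sqrt\nu\log^{3/2}\nu)$. Theorem \ref{thm:main} gives a refuter whose sample size $m$ and running time are $2^{O(\sqrt\nu\log^{5/2}\nu)}$.

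To decide LWE, take $m$ pairs $(a_i,b_i)$, draw $y$ uniformly, let $z_i$ encode $(a_i,\,b_i+y_i\lfloor q/2\rfloor)$ and run the refuter. If the $b_i$ are uniform, then $y$ is independent of $z_1,\ldots,z_m$ and we accept with probability at most $1/10$. Otherwise, all the noise terms are at most $q/8$ in absolute value with probability at least $1-m2^{-\nu}$. In this case $y_i=f_s(z_i)$ for all $i$, so we accept with probability at least $3/5-o(1)$.
\end{proof}

\subsection{Hardness of clustering with decision trees}

For decision trees we can use many groups, and this allows for a mock teacher whose requests are always valid.

\begin{thm}\label{thm:tree}
If \TC{} has a nontrivial algorithm, then decision trees with $s$ leaves on $n$ variables are PAC learnable in time $poly(n,s)$.
\end{thm}
\begin{proof}
We build a refuter with a sample size $M$ to be chosen below. Given $z_1,\ldots,z_M$ and $y$, let $\bar\imath$ be an encoding of $i$ with $\lceil\log M\rceil$ bits. For each $i$ we create the triple of points
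$$x_i=(z_i,\bar\imath,0,0),\qquad x_i^0=(z_i,\bar\imath,1,0),\qquad x_i^1=(z_i,\bar\imath,0,1).$$
Thus, $m=3M$ and $d=n+\lceil\log M\rceil+2$, and we set $k=2s$. We give the color $(y_i,0)$ to $x_i$ and $x_i^{y_i}$, and the color $(y_i,1)$ to $x_i^{1-y_i}$.

The mock teacher asks to split a group that has two colors, if there is one. Otherwise, it asks to merge $\{x_i\}$ and $\{x_i^{y_i}\}$, if for some $i$ both are groups. Otherwise, it returns $\bot$. The refuter returns the outcome of the simulation.

Suppose that $y$ is given by a tree with $s$ leaves. At each leaf, with label $b$ say, add a test on the one of the last two coordinates in which the points $x_i^{1-b}$ have value 1. The new tree has $2s$ leaves. Each of its groups has a single color, and $x_i$ shares its group with $x_i^{y_i}$. Hence all requests are valid for this target and, by Proposition \ref{prop:sim}(ii), we accept with probability at least $2/3$.

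For uniform $y$, fix a partition $\Pa$. Consider the graph on $[M]$ in which $i$ and $i'$ are adjacent if some group of $\Pa$ meets both of their triples. If the mock teacher returns $\bot$, each group has a single color, so $y$ is constant on each component of the graph. Moreover, if $i$ is isolated, the groups of its triple must be $\{x_i,x_i^{y_i}\}$ and $\{x_i^{1-y_i}\}$, so $\Pa$ determines $y_i$. There are at most $M/2$ components with two or more vertexes. Therefore, $\bot$ is returned with probability at most $2^{-M/2}$.

By Proposition \ref{prop:sim}(i), we accept with probability at most $(3M)^{2R}2^{-M/2}$, where $R\le(2sd)^c(3M)^{1-\epsilon}$. This is at most $1/10$ for a suitable $M=poly(n,s)$. Fact \ref{fact:pac} completes the proof.
\end{proof}

The fastest PAC learner for decision trees that we know of takes time $n^{O(\log s)}$ \cite{EH89}. Polynomial time is ruled out under subexponential LWE assumptions \cite{Var26}.

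\section{Algorithms for decision trees and for a teacher with two requests}
\label{sec:alg}

Section \ref{sec:hard} indicates that an online learner for a class need not give a clustering algorithm for it. For decision trees it does, because purity is itself computed by a small tree. For a non-empty $A\subseteq\{0,1\}^d$, let $box(A)\in\{0,1\}^{2d}$ list the values $\min_{x\in A}x_i$ and $\max_{x\in A}x_i$ for each coordinate $i\in[d]$.

\begin{lemma}\label{lem:pure}
For every instance of \TC{} there is a decision tree with at most $2k-1$ leaves that, for each non-empty $A\subseteq\X$, outputs 1 on $box(A)$ if and only if $A$ is pure.
\end{lemma}
\begin{proof}
Consider the last node of the target tree that is reached by all the points of $A$. If it is a leaf, $A$ is pure. Otherwise, its test divides $A$ into two non-empty sets and $A$ is not pure.

To find this node, we replace each test on a coordinate $i$ with two tests. If $\min_{x\in A}x_i=1$, we move to the child for value 1. If not, and $\max_{x\in A}x_i=0$, we move to the child for value 0. In the remaining case we move to a new leaf with output 0. The original leaves have output 1, and there are at most $k-1$ new ones.
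\end{proof}

Let $\mathbb{L}$ be a deterministic online learner for decision trees with at most $2k-1$ leaves on $2d$ variables. We write $h(w)$ for the label that $\mathbb{L}$, in its current state, would predict for $w$. Algorithm \ref{alg:merge} greedily merges groups for as long as $h$ considers the result pure.

\begin{algorithm}[H]
\caption{{\tt GreedyMerge}($\X$: set of points; $\mathbb{L}$: online learner)}
\label{alg:merge}
\begin{algorithmic}
\small
\STATE Repeat until the target is proposed:
\begin{enumerate}
\item Let $\Pa$ be the partition of $\X$ into singletons.
\item While there are distinct $A,B\in\Pa$ with $h(box(A\cup B))=1$, replace them with $A\cup B$.
\item Propose $\Pa$.
\item On $split(A)$, give to $\mathbb{L}$ the example $box(A)$ with label 0.
\item On $merge(A,B)$, give to $\mathbb{L}$ the example $box(A\cup B)$ with label 1.
\end{enumerate}
\end{algorithmic}
\end{algorithm}

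\begin{thm}\label{thm:online}
If $\mathbb{L}$ makes at most $E$ mistakes, then {\tt GreedyMerge} solves \TC{} in at most $E+1$ rounds, with $O(m^3)$ evaluations of $h$ per round. In particular, \TC{} can be solved with $d^{O(\log k)}$ rounds in time $d^{O(\log k)}poly(m)$, for $d,k\ge2$.
\end{thm}
\begin{proof}
All the examples given to $\mathbb{L}$ are labeled by the tree of Lemma \ref{lem:pure}. If the teacher returns $split(A)$, then $A$ is not a singleton. So it was created in Step 2 and $h(box(A))=1$. If the teacher returns $merge(A,B)$, then $h(box(A\cup B))=0$, since Step 2 has ended. Thus, each request is a mistake of $\mathbb{L}$.

For the last claim, a tree with $s$ leaves is a decision list over conjunctions of at most $\log s$ literals \cite{EH89,Blu92}, and decision lists can be learned online with time and number of mistakes polynomial in the number of features \cite{HSW90}.
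\end{proof}

We close by showing that the hardness of \HC{} depends on the teacher returning a single request.

\begin{thm}\label{thm:two}
If the teacher returns two distinct valid requests whenever two exist, then \HC{} can be solved in polynomial time with $O(d^2\log m)$ rounds.
\end{thm}
\begin{proof}
We know that $\X$ is not pure. To test any other non-empty set $A$, we propose $\{A,\X\setminus A\}$. Only the two split requests can be valid, so the teacher reports all the valid ones and we learn whether $A$ is pure. Fix $x_0\in\X$. Replacing $u$ with $-u$ if needed, we may assume that $x_0$ is positive. Then the sign of any point $x$ is found by testing $\{x_0,x\}$.

We run the Perceptron. Its current hypothesis divides $\X$ into at most two non-empty sides. For each side $U$, pick $x\in U$ and find its sign. If $x$ is classified correctly, test $U$. If $U$ is not pure, a binary search with tests of the form $U'\cup\{x\}$, where $U'\subseteq U$, finds a point of $U$ whose sign differs from that of $x$. Thus, $O(\log m)$ rounds either produce a misclassified point or show that the two sides form the target. Since $\|u\|_2^2=\|x\|_2^2=d$ and $|\ip{u}{x}|\ge1$ on $\X$, the Perceptron makes at most $d^2$ updates \cite{Nov62}.
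\end{proof}

\section{Conclusions}

We proved that a polynomial time algorithm cannot recover two linearly separable clusters with $poly(d)\,m^{1-\epsilon}$ split and merge requests, unless constant-depth circuits are learnable in quasi-polynomial time and LWE is solvable in time $2^{\tilde O(\sqrt\nu)}$. Both reductions take superpolynomial time, and it would be interesting to base the result on the polynomial hardness of LWE.

For clusters defined by decision trees, polynomial time online learning of the trees is sufficient for an efficient algorithm and polynomial time PAC learning is necessary. We do not know whether either condition is an exact characterization.

\begin{thebibliography}{99}
\small

\bibitem{ABV17} P. Awasthi, M.-F. Balcan and K. Voevodski. Local algorithms for interactive clustering. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{AZ10} P. Awasthi and R. B. Zadeh. Supervised clustering. In \emph{NIPS}, 2010.

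\bibitem{BB08} M.-F. Balcan and A. Blum. Clustering with interactive feedback. In \emph{ALT}, 2008.

\bibitem{Blu92} A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. \emph{Information Processing Letters}, 42, 1992.

\bibitem{BCLPT22} M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice and M. Thiessen. Active learning of classifiers with label and seed queries. In \emph{NeurIPS}, 2022.

\bibitem{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem{DLS14} A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In \emph{STOC}, 2014.

\bibitem{DFMR20} S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In \emph{ICML}, 2020.

\bibitem{DKMR22} I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.

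\bibitem{EH89} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82, 1989.

\bibitem{GVV22} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. In \emph{FOCS}, 2022.

\bibitem{HSW90} D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 5, 1990.

\bibitem{KS04} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{KS09} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{Journal of Computer and System Sciences}, 75, 2009.

\bibitem{KL18} P. Kothari and R. Livni. Improper learning by refuting. In \emph{ITCS}, 2018.

\bibitem{Lab22} E. Laber. The computational complexity of some explainable clustering problems. arXiv:2208.09643, 2022.

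\bibitem{LR15} \'A. Lelkes and L. Reyzin. Interactive clustering of linear classes and cryptographic lower bounds. In \emph{ALT}, 2015.

\bibitem{Nov62} A. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56, 2009.

\bibitem{Sch90} R. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

\bibitem{Tar93} J. Tarui. Probabilistic polynomials, $AC^0$ functions and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 113, 1993.

\bibitem{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.

\bibitem{Vad17} S. Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\bibitem{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

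\end{thebibliography}

\end{document}
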